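# Minimum Mean Cycle Canceling in Balanced Network Flows

Claude

*Autonomous unpublished manuscript*

We analyze the primal method for min-cost balanced circulations which always cancels a valid cycle of minimum mean length. On a network with $n$ nodes, $m$ arcs, finite integral capacities and real costs, it stops after $O(nm^2)$ iterations from any feasible start. This is the optimal order even for ordinary flows. It yields a strongly polynomial primal algorithm for capacitated matching problems, though not one which is faster than the primal-dual method. The central argument uses no duality and applies to all integer programs with finite bounds: the number of steepest-descent augmentations is polynomial in the number of variables and the largest norm of a Graver basis element. A weakly polynomial version holds for separable convex integral costs.

**Keywords:** capacitated matching problems; *b*-matching problems; network flows; primal algorithm; minimum mean cycles; Graver bases

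## 1. PRELIMINARIES

Fremuth-Paeger and Jungnickel [9] give a strongly polynomial primal-dual algorithm for min-cost balanced circulations. They leave open whether there is a polynomial *primal* algorithm, which keeps a feasible circulation throughout and attains complementarity only at the end. We show that the rule of Goldberg and Tarjan [10] for ordinary flows is such an algorithm, and we determine the order of its worst-case iteration count.

A **balanced network** $N$ has its nodes and its arcs grouped into complementary pairs $v,v'$ and $a,a'$, where $a=vw$ implies $a'=w'v'$. Complementary arcs have the same finite integral bounds $l\le u$ and the same real cost $c$. There are $n$ nodes and $m$ arcs. No node is isolated, so $n\le 2m$.

We call the node pairs **vertices** and the arc pairs **edges**. They form sets $V$ and $E$, and we put $d:=|E|=m/2$. A **balanced circulation** is an integral circulation with equal values on complementary arcs. We regard it as a vector $x\in\mathbf Z^E$ with

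$$Bx=0,\qquad l\le x\le u,$$

where $B$ has one conservation equation for each vertex. Such vectors are also called **feasible**. The task is to minimize $cx$. Throughout, $\|\cdot\|$ is the $\ell_1$-norm.

A simple directed cycle $p$ in the residual network $N(x)$ is **valid** if it contains two complementary arcs only when their residual capacity is at least 2. It has $|p|\le n$ arcs, length $c(p)$, and **mean** $c(p)/|p|$. Let $\chi^p(e)$ be the number of forward traversals of the arcs in $e$, minus the number of backward traversals. Then $|\chi^p(e)|\le2$, $c\chi^p=c(p)$, and $x+\chi^p$ is feasible. We put

$$\epsilon(x):=\max\bigl(\{0\}\cup\{-c(p)/|p| : p \text{ a valid cycle in } N(x)\}\bigr).$$

**Primal Method:**

(1) Start with any balanced circulation $x$.

(2) If $\epsilon(x)=0$, stop. Otherwise, choose any valid cycle $p$ of minimum mean.

(3) Replace $x$ by $x+\alpha\chi^p$, where $\alpha$ is the largest integer which preserves feasibility. Go to Step (2).

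**Theorem 1.1.** *The primal method reaches an optimum after at most $50nm^2$ iterations. If the costs are integers of absolute value at most $C\ge1$, it needs at most $nm(1+\log_2(nC))$ iterations.*

An ordinary network together with a reversed copy is a balanced network, on which the method is that of [10]. Radzik and Goldberg [13] proved that the worst case there is $\Theta(\min\{nm\log(nC),nm^2\})$ iterations. Hence, the order of the bound in Theorem 1.1 is best possible.

One could obtain a short primal sequence by solving the problem first and then walking to the optimum. Theorem 1.1 concerns instead a rule which inspects only the current residual network, uses the given costs, and breaks ties arbitrarily.

We mention the closest earlier results. Cunningham and Marsh [3] gave a primal algorithm for 1-matchings. Barahona [2] analyzed minimum mean cycle canceling for $T$-joins, where all variables are 0–1. The generic primal scheme of Schulz and Weismantel [15] modifies the objective, and its bound depends on the capacities. The rule above is an instance of the steepest descent of De Loera, Hemmecke and Lee [4]. Their general bound is the size of the Graver basis, which can be exponential for balanced networks.

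The proof in [10] rests on a duality: for ordinary flows, $\epsilon(x)$ is the least amount by which every cost must be allowed to change in order to make $x$ optimal. This fails for balanced flows.

As an example, take the arcs $vw,\ ww',\ v'v,\ vw'$ and their complements, with flows $\xi_1,\dots,\xi_4$. The constraints are

$$2\xi_2=\xi_1-\xi_4,\qquad 2\xi_3=\xi_1+\xi_4,\qquad 0\le \xi_1,\xi_2,\xi_3\le1,\qquad -1\le \xi_4\le1,$$

and the cost is $-\xi_1$. The feasible vectors are $0$, $g=(1,0,1,1)$ and $h=(1,1,0,-1)$. The last two come from the valid cycles $(v,w,v',v)$ and $(v,w,w',v)$, so that $\epsilon(0)=1/3$. But $g+h$ has cost $-2$ and norm 4. To make $0$ optimal, some cost must therefore change by at least $1/2$.

Accordingly, we prove the decrease of $\epsilon$ by a primal exchange argument in Section 3. Dual variables enter only in Sections 4 and 5, where the sharp count is obtained. Section 6 treats general integer programs.

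## 2. VALID CYCLES

Two vectors **conflict** if they have opposite signs in some coordinate. A sum is **conformal** if no two summands conflict. The following decomposition is known [7]; we include its short proof.

**Lemma 2.1.** *If $x$ and $y$ are feasible, then $y-x$ is a conformal sum of vectors $\chi^p$, where every $p$ is a valid cycle in $N(x)$ with $\|\chi^p\|=|p|$.*

**Proof.** Regard $y-x\neq0$ as a nonnegative balanced circulation in $N(x)$ which uses every edge in one direction only. Walk along arcs of positive flow. With each step, remove one unit from the traversed arc and one from its complement.

Suppose that the walk has just reached a new node $v$. The removal along the walk leaves one more unit going out of $v$ than coming in. The removal along the complementary walk cannot reduce this surplus, since that walk starts at $v'\ne v$. Hence, the walk can be continued.

The first repeated node closes a simple cycle $p$. It uses two complementary arcs only if they carried at least two units, so it is valid. Subtract $\chi^p$ from the original vector $y-x$, and use induction. ∎

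**Corollary 2.2.** *If $x$ and $x+z$ are feasible, then*

$$cz\ \ge\ -\epsilon(x)\,\|z\|. \tag{1}$$

*In particular, $x$ is optimal if $\epsilon(x)=0$. A cycle $p$ chosen in Step (2) satisfies $\|\chi^p\|=|p|$.*

**Proof.** Add the inequalities $c(p)\ge-\epsilon(x)|p|$ over the decomposition of $z$. For the chosen cycle, (1) gives $-\epsilon(x)|p|\ge-\epsilon(x)\|\chi^p\|$, whereas $\|\chi^p\|\le|p|$ always holds. ∎

From now on, iteration $i=0,1,\dots$ leads from $x_i$ to $x_{i+1}=x_i+\alpha_ig_i$, and $\epsilon_i:=\epsilon(x_i)$. By Corollary 2.2,

$$cg_i=-\epsilon_i\|g_i\|. \tag{2}$$

The method is finite, since every iteration lowers the cost.

## 3. PHASES

The first observation is due to De Loera, Hemmecke and Lee [4].

**Observation 3.1.** *The sequence $\epsilon_i$ is nonincreasing.*

**Proof.** Let $\epsilon_{i+1}>0$. Apply (1) at $x_i$ to $z=\alpha_ig_i+g_{i+1}$. With (2), this gives

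$$\epsilon_i\alpha_i\|g_i\|+\epsilon_{i+1}\|g_{i+1}\|\le\epsilon_i\bigl(\alpha_i\|g_i\|+\|g_{i+1}\|\bigr).\qquad ∎$$

We divide the iterations into **phases**. A new phase begins whenever the chosen direction conflicts with an earlier direction of the current phase. Thus, every coordinate moves monotonically within a phase.

**Observation 3.2.** *A phase has at most $m$ iterations.*

**Proof.** The vector $x_{i+1}+g_i$ violates a bound on some edge $e$. Charge iteration $i$ to $e$. The distance of $x_{i+1}(e)$ from this bound is less than $|g_i(e)|\le2$. Within the phase, this distance never grows, and it falls in every iteration charged to $e$. Hence, each of the $m/2$ edges is charged at most twice. ∎

The next lemma is the main step. When a direction undoes part of a phase, a few of the earlier moves can be combined with it into a direction which was already feasible when the phase began. Cancellation makes this combination steeper than its parts.

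**Lemma 3.3.** *Let two consecutive phases begin with iterations $s$ and $t$, and let $\|g_i\|\le\lambda$ for $s\le i\le t$. Then*

$$\epsilon_t\le(1-1/\lambda)\,\epsilon_s .$$

**Proof.** Regard iteration $i$ as $\alpha_i$ successive **moves**, each adding $g_i$ once. Put $g:=g_t$ and $D:=x_t-x_s$. The set $K:=\{e: D(e)g(e)<0\}$ is nonempty. Put

$$r_e:=\min\{|D(e)|,|g(e)|\}\quad(e\in K),\qquad r:=\sum_{e\in K}r_e\ge1 .$$

For every $e\in K$, select the last $r_e$ moves before iteration $t$ which belong to the phase and change $e$. Select all of them if there are fewer. Altogether, at most $r$ moves are selected. Let $y$ be their sum, each move counted once. Then $y(e)$ lies between $0$ and $D(e)$ for every $e$, and $|y(e)|\ge r_e$ for $e\in K$.

Put $z:=y+g$. We claim that $x_s+z$ is feasible. It is integral and satisfies the equations. For the bounds, there are three cases:

- If $e\notin K$, then $z(e)$ lies between $0$ and $D(e)+g(e)$.
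- If $e\in K$ and $|g(e)|\le|D(e)|$, then $z(e)$ lies between $0$ and $D(e)$.
- If $e\in K$ and $|g(e)|>|D(e)|$, then $y(e)=D(e)$, and $z(e)=D(e)+g(e)$.

Since $x_s$, $x_s+D$ and $x_s+D+g$ are feasible, the claim follows.

Let $T:=\|y\|+\|g\|$. Then $T\le(r+1)\lambda\le2r\lambda$. Since $\min\{|y(e)|,|g(e)|\}=r_e$ on $K$, we have $\|z\|=T-2r$. The sum defining $y$ is conformal, so (2) and Observation 3.1 give $cz\le-\epsilon_tT$. By (1), $cz\ge-\epsilon_s(T-2r)$. Hence,

$$\epsilon_t\le(1-2r/T)\,\epsilon_s\le(1-1/\lambda)\,\epsilon_s.\qquad ∎$$

We say that iteration $i$ is on **level** $j\ge0$ if

$$2^{-j-1}\epsilon_0<\epsilon_i\le2^{-j}\epsilon_0.$$

Let $\lambda_j$ be the largest norm $\|g_i\|$ on level $j$, with $\lambda_j:=0$ if the level is empty.

**Corollary 3.4.** *At most $\lambda_j$ phases begin on level $j$. Hence, there are at most $m\sum_j\lambda_j$ iterations.*

**Proof.** The iterations of a level are consecutive. If $q\ge2$ phases begin on level $j$, Lemma 3.3 gives $(1-1/\lambda_j)^{q-1}>1/2$. Since $(1-1/\lambda_j)^{\lambda_j}<1/2$, we obtain $q\le\lambda_j$. ∎

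For integral costs, $1/n\le\epsilon_i\le C$ holds in every iteration. At most $1+\log_2(nC)$ levels are then nonempty, and $\lambda_j\le n$. This proves the second bound of Theorem 1.1.

## 4. DUAL SOLUTIONS

For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. Adding the conservation equations modulo 2 shows that $x(\delta(U))$ is even for feasible $x$.

An **odd skew cut** $(U,b)$ consists of an **interior** $U$ and values $b(e)\in\{l(e),u(e)\}$, $e\in\delta(U)$, whose sum is odd. The **slack functions** of $N$ are the bound slacks $x(e)-l(e)$ and $u(e)-x(e)$, and the cut slacks

$$\sum_{e\in\delta(U)}|x(e)-b(e)|\;-\;1 .$$

They are affine on $P:=\{x\in\mathbf R^E: Bx=0,\ l\le x\le u\}$, and take nonnegative integral values on feasible vectors.

We use the theorem of Edmonds and Johnson [5]; see also [8] and [14, Chapter 36]. It states that the convex hull of the feasible vectors consists of those points of $P$ at which all cut slacks are nonnegative.

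Fix an optimum $x^*$. By LP duality, there are multipliers $\gamma_k\ge0$ for the slack functions $\sigma_k$ such that

$$cx-cx^*=\sum_k\gamma_k\sigma_k(x)\qquad\text{for all }x\in P. \tag{3}$$

We call $\gamma$ a **certificate**. This is an optimal dual solution with the node potentials suppressed. A slack function with a positive multiplier vanishes at every optimum.

Two sets $U,W$ **cross** if the four **corners** $U\cap W$, $V\setminus(U\cup W)$, $U\setminus W$ and $W\setminus U$ are nonempty. The first two corners are called opposite, and so are the last two. The next lemma is the usual uncrossing argument. It corresponds to the shrinking families of [9].

**Lemma 4.1.** *There is a certificate with at most $d$ positive multipliers, in which no two cuts with positive multipliers have crossing interiors.*

**Proof.** The certificates form a nonempty polyhedron. Choose one which minimizes $\sum\gamma_{(U,b)}|U|\,|V\setminus U|$. Suppose that $(U,b)$ and $(W,\tilde b)$ have positive multipliers and crossing interiors. Denote their slacks by $\sigma_U$ and $\sigma_W$.

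The function $\sigma_U+\sigma_W+2$ is a sum of terms $|x(e)-\beta|$, and the constants $\beta$ have an even sum. An edge joining opposite corners contributes two terms. Every other edge of $\delta(U)\cup\delta(W)$ contributes one.

Let $\omega$ be the sum of $|b(e)-\tilde b(e)|$ over the edges with two terms. If $b(e)\ne\tilde b(e)$, the two terms of $e$ add up to the constant $|b(e)-\tilde b(e)|$. Thus, $\sigma_U+\sigma_W$ is $\omega-2$ plus a sum of bound slacks. Evaluation at $x^*$ gives $\omega\le2$. If $\omega=2$, then $\sigma_U+\sigma_W$ is a sum of bound slacks.

Let $\omega\le1$. For opposite corners $X,Y$, we can distribute the terms so that each of $\delta(X)$ and $\delta(Y)$ receives one term for each of its edges. Only the terms of the edges joining the other two corners are left over. We arrange that the constants given to $X$ have an odd sum:

- If $\omega=0$, every edge has a single constant, and the parities are additive over corners. Since the sum for $U$ is odd, either $U\cap W$ or $U\setminus W$ can serve as $X$.
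- If $\omega=1$, let $X,Y$ be the corners joined by the edge whose two constants differ. They differ by 1, so one of the two assignments is suitable.

In both cases, the leftover terms come in equal pairs. Hence, the sum for $Y$ is odd as well, and $\sigma_U+\sigma_W$ equals $\sigma_X+\sigma_Y$ plus bound slacks.

For every value of $\omega$, we can thus transfer a positive multiple of $\sigma_U+\sigma_W$ to other slack functions. This contradicts the choice of $\gamma$, since

$$|X||V\setminus X|+|Y||V\setminus Y|<|U||V\setminus U|+|W||V\setminus W|.$$

Finally, the affine functions on $P$ which vanish at $x^*$ form a space of dimension at most $d$. By Carathéodory's theorem, at most $d$ of the functions with positive multipliers suffice in (3). ∎

**Lemma 4.2.** *Let $\gamma$ be a certificate and $x$ a feasible vector. If $\gamma_k>n\,\epsilon(x)$, then $\sigma_k(x)=0$.*

**Proof.** Decompose $x^*-x$ by Lemma 2.1, and let $h$ be a summand. Then $x^*-h$ is feasible, and $-ch\le n\,\epsilon(x)$. By (3),

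$$\gamma_k\,\sigma_k(x^*-h)\le n\,\epsilon(x)<\gamma_k.$$

Integrality gives $\sigma_k(x^*-h)=0=\sigma_k(x^*)$. This holds for all summands, and $\sigma_k$ is affine. ∎

The primal method needs no dual solution while it runs. When it stops at $x$, a complementary one can be obtained from the network $R(x)$ in which the last cycle search takes place. This is $N(x)$ with zero lower bounds and all capacities truncated at 2. By Corollary 2.2, the zero circulation is optimal in $R(x)$.

**Observation 4.3.** *If $x$ is optimal, a certificate for $R(x)$ gives a certificate for $N$ with the same multipliers.*

**Proof.** An edge $e$ gives rise to an edge $e^+$ of $R(x)$ if $x(e)<u(e)$, and to an edge $e^-$ if $x(e)>l(e)$. A slack function with a positive multiplier vanishes at the zero circulation. It therefore has the form $y(h)$, or the form $y(\delta(U)\setminus\{h\})-y(h)$ where $h$ has capacity 1.

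If both $e^+$ and $e^-$ exist, the unit flow on these two edges is also optimal. Hence, they occur in such a function only through their difference, and only when one of them is $h$.

Substitute $z(e)-x(e)$ for $y(e^+)-y(e^-)$, reading missing variables as zero. Each function becomes a slack function of $N$ in the variable $z$. For a cut, the resulting vector $b$ differs from $x$ by one unit on a single edge, so its sum is odd. We obtain (3) for all $z\in P$ near $x$, and hence on all of $P$. ∎

## 5. A STRONGLY POLYNOMIAL BOUND

By Corollary 3.4, it remains to prove the following lemma. In the spirit of [13], we charge the levels to constraints which are about to become tight for good. The new difficulty is that one cycle may cross a skew cut many times.

**Lemma 5.1.** $\sum_j\lambda_j\le50nm$.

**Proof.** Fix a certificate as in Lemma 4.1. From now on, $k$ ranges over the at most $d$ indices with $\gamma_k>0$. Put $\tau_j:=n2^{-j}\epsilon_0$. Call $k$ **heavy** on level $j$ if $\gamma_k>\tau_j$, and **light** otherwise.

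For light $k$, let $s_k(j)\ge1$ be the least $s$ such that $k$ is heavy on level $j+s$. Then

$$\gamma_k\le2^{1-s_k(j)}\tau_j. \tag{4}$$

For a nonempty level $j$, choose an iteration $i$ on this level with $\|g_i\|=\lambda_j$, and write $g:=g_i$. By Lemma 4.2 and Observation 3.1, the heavy slacks vanish at $x_i$ and $x_{i+1}$. They therefore vanish at $x_i+g$. With $t_k(j):=|\sigma_k(x_i+g)-\sigma_k(x_i)|$, equations (2) and (3) give

$$\frac{\lambda_j\tau_j}{2n}\ \le\ |cg|\ \le\sum_{k\text{ light}}\gamma_k\,t_k(j). \tag{5}$$

For a bound slack, $t_k(j)\le2$. For a cut with interior $U$, $t_k(j)$ is at most the **load** $\sum_{e\in\delta(U)}|g(e)|$. A single vertex has load at most 4, since the canceled cycle is simple. A heavy cut $(U,b)$ has load at most 2, since both $x_i$ and $x_i+g$ are at distance 1 from $b$ on $\delta(U)$.

To bound the other loads, assume that $|V|\ge4$. Otherwise, every cut is that of a single vertex, and we may put $w_k(j):=0$ below.

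The interiors and the singletons form a cross-free family. Its bipartitions of $V$ are represented by the edges of a tree with leaf set $V$, in which all inner nodes have degree at least 3. We call the tree edges **links**. Give every inner node the weight $\deg-2$. The total weight is $|V|-2<n/2$. A subtree of inner nodes with weight $w$ is left by exactly $w+2$ links.

On level $j$, **mark** the links at the leaves and the links of the heavy cuts. Deleting the marked links divides the inner nodes into **pieces**.

An unmarked link, belonging to a cut $k$, divides its piece into parts of weights $w\le w'$. Put $w_k(j):=w$. The smaller part is left by $w+1$ other links, all of them marked. Every edge of cut $k$ lies in the cut of one of these links. For all other light indices, put $w_k(j):=0$. In every case,

$$t_k(j)\le4\,(w_k(j)+1). \tag{6}$$

Call level $j$ **exceptional** if $w_k(j)\ge s_k(j)^2$ for some light $k$. We claim that there are at most $n$ exceptional levels.

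Let $\Psi_j$ be the sum of the square roots of the weights of the pieces on level $j$. Then $0\le\Psi_j\le n/2$. The pieces are refined as $j$ grows, so $\Psi_j$ is nondecreasing. Let $k$ witness that $j$ is exceptional, and put $s:=s_k(j)$. The link of $k$ is marked on level $j+s$, and hence

$$\Psi_{j+s}-\Psi_j\ \ge\ \sqrt w+\sqrt{w'}-\sqrt{w+w'}\ \ge\ \tfrac12\sqrt w\ \ge\ \tfrac12 s .$$

By always taking the first exceptional level not yet covered, we cover all exceptional levels by disjoint intervals $[j,j+s)$ of this kind. Their total length is at most $n$, as claimed. The exceptional levels thus contribute at most $n^2\le2nm$ to $\sum_j\lambda_j$.

On any other level, $w_k(j)+1\le s_k(j)^2$ for all light $k$. Then (4), (5) and (6) yield

$$\lambda_j\le16n\sum_{k\text{ light}}s_k(j)^2\,2^{-s_k(j)} .$$

For fixed $k$, different levels give different values of $s_k(j)$, and $\sum_{s\ge1}s^22^{-s}=6$. These levels therefore contribute at most $96nd=48nm$. ∎

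This completes the proof of Theorem 1.1.

**Corollary 5.2.** *Given an initial balanced circulation, the primal method can be implemented in strongly polynomial time $O(n^3m^3\log n)$.*

**Proof.** Replace every complementary pair of capacity 2 in $R(x)$ by two parallel pairs. The valid cycles then correspond to the simple cycles which contain no complementary arcs. Babenko and Karzanov [1] find such a cycle of minimum mean in $O(n^2m\log n)$ time, for arbitrary lengths. Step (3) takes $O(n)$ time, and all flow values stay within the given bounds. ∎

This running time is well above that of the enhanced primal-dual algorithm [9]. Only the iteration count is claimed to be of optimal order.

## 6. APPLICATION TO INTEGER PROGRAMS

Consider an integer program

$$\min\{cx:\ Ax=b,\ l\le x\le u,\ x\in\mathbf Z^d\}$$

with an integral matrix $A$ and finite integral bounds. The **Graver basis** of $A$ consists of the nonzero integral kernel vectors which are not conformal sums of two such vectors. Every integral kernel vector is a conformal sum of Graver elements. Let the integers $L$ and $M$ bound their $\ell_1$-norms and their $\ell_\infty$-norms, respectively. For balanced networks, the argument of Lemma 2.1 permits $L=n$ and $M=2$.

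**Steepest descent** [4] chooses a Graver element $g$ which minimizes $cg/\|g\|$ subject to the feasibility of $x+g$. If $cg<0$, it adds the largest feasible integral multiple of $g$.

For *linear* programs, a bound in terms of circuit imbalances was proved by Ekbatani, Natura and Végh [6], using LP duality. Lemma 3.3 settles the integral case. We count augmentations only, since finding a steepest direction can be NP-hard.

**Theorem 6.1.** *For arbitrary real costs and any feasible start, steepest descent reaches an optimum after $O(d^2ML\log(2L))$ augmentations. For integral costs of absolute value at most $C\ge1$, it needs at most $dML(1+\log_2(LC))$.*

**Proof.** Define $\epsilon(x)$ by means of Graver elements. Conformal decomposition gives (1), and (2) holds by definition. Observation 3.1 and Lemma 3.3 use nothing else. In Observation 3.2, every coordinate is now charged at most $M$ times. So a phase has at most $dM$ iterations, and at most $L$ phases begin on any level. For integral costs, $1/L\le\epsilon_i\le C$, which gives the second bound.

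It remains to show that $O(d\log(2L))$ levels are nonempty. This is a variant of a lemma of Goemans; see [12].

Take $q$ nonempty levels which are congruent modulo 3, in increasing order. From each of them, choose a direction $g$ and multiply it by $\lfloor L/\|g\|\rfloor$. The resulting integral vectors $h_1,\dots,h_q$ have norms in $(L/2,L]$. Their values of $\epsilon$ fall by a factor of more than 4 at each step. Thus,

$$0<|ch_{i+1}|<\tfrac12|ch_i|.$$

It follows that the $2^q$ subset sums of these vectors are distinct. They have norm at most $qL$, so

$$2^q\le2^d\binom{qL+d}{d}\le\bigl(6(1+Lq/d)\bigr)^d.$$

Hence, $q=O(d\log(2L))$. ∎

If all subdeterminants of $A$ have absolute value at most $\Delta\ge1$, the standard estimates $M\le d\Delta$ and $L\le d^2\Delta$ apply. The number of augmentations is then polynomial in $d$ and $\Delta$ alone.

We finally replace $cx$ by $F(x)=\sum_eF_e(x(e))$. Here, every $F_e$ is convex, integral on the integers between its bounds, and infinite outside them. Consecutive finite values differ by at most $C\ge1$. Karzanov and McCormick [11] obtained polynomial canceling methods for separable convex costs in the unimodular case. The following method needs no unimodularity. Call $(F(x+g)-F(x))/\|g\|$ the **slope** of $g$ at $x$.

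**Convex Method:**

(1) Start with a feasible $x$, and put $\epsilon:=C$.

(2) While some Graver element $g$ has slope below $-(1-\frac1{2L})\epsilon$, perform one augmentation: add $g$ repeatedly, as long as its slope is below $-(1-\frac1L)\epsilon$.

(3) Put $\epsilon:=(1-\frac1{2L})\epsilon$. If $\epsilon\ge1/L$, go to Step (2).

By convexity, the length of an augmentation can be found by binary search.

**Theorem 6.2.** *The convex method reaches an optimum after at most $dML(1+2L\ln(LC))$ augmentations. For balanced networks, this is $O(n^2m\log(nC))$.*

**Proof.** Consider one execution of Step (2), starting at $x_0$. All slopes at $x_0$ are at least $-\epsilon$. By convexity, the increments of $F$ are superadditive on conformal sums. Hence,

$$F(x_0+z)-F(x_0)\ge-\epsilon\|z\| \tag{7}$$

for every integral kernel vector $z$.

We claim that no two moves of this execution conflict. Otherwise, let $g$ be the first move which conflicts with an earlier one. Form $D$, $y$, $z$, $r$ and $T$ as in Lemma 3.3.

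In every coordinate $e$, the change of $F_e$ from $x_0$ to $x_0+z$ is at most the total change actually caused by $g$ and the selected moves:

- If $e\in K$ and $|g(e)|>|D(e)|$, all moves changing $e$ were selected, and equality holds.
- Otherwise, any unit intervals which $g$ retraces were covered by selected moves, since we selected the last ones. After these are canceled, $|z(e)|$ distinct unit intervals on one side of $x_0(e)$ remain. By convexity, the intervals nearest to $x_0(e)$ are the cheapest.

Therefore, $F(x_0+z)-F(x_0)<-(1-1/L)\epsilon T$. But $\|z\|=T-2r\le(1-1/L)T$, which contradicts (7). This proves the claim.

For a coordinate $e$ which moves, let $\mu_e(i)$ be the cost of its $i$th unit of motion away from $x_0(e)$. This is nondecreasing in $i$.

An augmentation along $g$ raises the slope of $g$ by more than $\epsilon/(2L)$. The slope is an average of unit costs. Hence, some coordinate $e$, advanced from distance $p$ to distance $p'>p$, satisfies

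$$\mu_e(p'+M)>\mu_e(p+1)+\frac{\epsilon}{2L}.$$

Charge the augmentation to $e$. At the start of the augmentation, the cost of adding $g$ exceeds that at $x_0$ by at least $\mu_e(p+1)-\mu_e(1)$. By (7) and the choice of $g$,

$$\mu_e(p+1)-\mu_e(1)<\frac{\epsilon\|g\|}{2L}\le\frac\epsilon2 .$$

The $M$th subsequent augmentation charged to $e$ starts at distance at least $p'+M-1$. So $\mu_e(p+1)$ rises by more than $\epsilon/(2L)$ with every $M$ charges, and $e$ is charged at most $LM$ times. Thus, Step (2) makes at most $dML$ augmentations. It is executed at most $1+2L\ln(LC)$ times.

At the end, all slopes exceed $-1/L$. Since $F$ is integral, they are nonnegative, and $x$ is optimal by superadditivity. ∎

## REFERENCES

[1] M.A. Babenko and A.V. Karzanov, Minimum mean cycle problem in bidirected and skew-symmetric graphs. Discrete Optim 6 (2009), 92–97.

[2] F. Barahona, Reducing matching to polynomial size linear programming. SIAM J Optim 3 (1993), 688–695.

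[3] W.H. Cunningham and A.B. Marsh III, A primal algorithm for optimum matching. Math Program Study 8 (1978), 50–72.

[4] J.A. De Loera, R. Hemmecke, and J. Lee, On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond. SIAM J Optim 25 (2015), 2494–2511.

[5] J. Edmonds and E.L. Johnson, Matching: A well-solved class of integer linear programs. Combinatorial structures and their applications, Gordon and Breach, New York, 1970, 89–92.

[6] F. Ekbatani, B. Natura, and L.A. Végh, Circuit imbalance measures and linear programming. Surveys in combinatorics 2022, Cambridge University Press, 2022, 64–114.

[7] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (I): A unifying framework for design and analysis of matching algorithms. Networks 33 (1999), 1–28.

[8] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (VI): Polyhedral descriptions. Networks 37 (2001), 210–218.

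[9] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (VII): Primal-dual algorithms. Networks 39 (2002), 35–42.

[10] A.V. Goldberg and R.E. Tarjan, Finding minimum-cost circulations by canceling negative cycles. J ACM 36 (1989), 873–886.

[11] A.V. Karzanov and S.T. McCormick, Polynomial methods for separable convex optimization in unimodular linear spaces with applications. SIAM J Comput 26 (1997), 1245–1275.

[12] T. Radzik, Fractional combinatorial optimization. Handbook of combinatorial optimization, Vol. 1, Kluwer, Boston, 1998, 429–478.

[13] T. Radzik and A.V. Goldberg, Tight bounds on the number of minimum-mean cycle cancellations and related results. Algorithmica 11 (1994), 226–242.

[14] A. Schrijver, Combinatorial optimization: Polyhedra and efficiency, Springer, Berlin, 2003.

[15] A.S. Schulz and R. Weismantel, The complexity of generic primal algorithms for solving general integer programs. Math Oper Res 27 (2002), 681–692.
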